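# The discretized maximum likelihood estimator without a χ² condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgé (2018) gave exponential deviation bounds for the maximum likelihood estimator on a finite Hellinger $\eta$-net of a model. Besides a bound $D$ on the dimension of the net, his theorem requires that the net approximate the model in χ²-divergence, and many models have no such net. We show that this requirement can be removed by changing the net. If the reference measure has no atom, the dimension bound alone yields a finite net on which maximum likelihood has the same rate and the same exponential tails. The estimator then also satisfies a Hellinger oracle inequality for every true density. That net is very large. We therefore build a second one, for an arbitrary sample space and an initial net of polynomial growth. It is explicit, does not depend on the sample size, has local entropy of order $D\log D$ and gives a risk of order $\eta^2\log D$. No empirical process theory is used.

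## 1 Introduction

We observe i.i.d. variables $X_1,\dots,X_n$ with values in a measurable space $E$. Their distribution $P^\star$ has an unknown density $p^\star$ with respect to a σ-finite measure $\mu$. The error of an estimator is measured by the Hellinger distance $h$, given by
$$h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2\,d\mu=1-\int\sqrt{pq}\,d\mu .$$
If $Q$ is a finite set of densities, a *maximum likelihood estimator (MLE) on $Q$* is any maximizer $\widehat p_n$ of $q\mapsto\prod_i q(X_i)$ over $Q$. The set $Q$ is fixed before the data are seen and no penalty is used.

Suppose that $p^\star$ belongs to a model $\mathcal M$ and that $S$ is a finite $\eta$-net for $\mathcal M$, so that $h(p^\star,S)\le\eta$. If the balls of $S$ do not contain too many points, procedures based on robust tests estimate $p^\star$ with an error of order $\eta$. This goes back to Le Cam (1973) and Birgé (1983); see also the T-estimators of Birgé (2006) and the ρ-estimators of Baraud, Birgé and Sart (2017). The corresponding results for the MLE require in addition some control of the ratio between $p^\star$ and its approximation. We ask whether maximum likelihood needs this control when one is free to choose the discretization.

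Section 2 recalls what is known. In Section 3 we prove that the control is superfluous when $\mu$ has no atom (Theorem 1). Section 4 contains our main construction, which works on any sample space and keeps the net small, at the price of a logarithm of the dimension (Theorem 2). The remaining proofs are in Section 5.

Throughout, $0<\eta\le1$, densities are finite everywhere, and $w$ is a fixed density which is positive everywhere. The letter $C$ stands for universal constants whose value may vary.

## 2 Nets and likelihood ratios

### 2.1 Birgé's theorem

Assumption 1 of Birgé (2018) involves a map $\pi:\mathcal M\to S$ and numbers $A>\sqrt2$, $b\ge(A\sqrt2)\vee4$ and $D\ge1/2$ such that $an\eta^2\ge2D$, where $a=1-A\sqrt2/b<1$. It has three parts.

(i) $h(p,\pi(p))\le\eta$ for all $p\in\mathcal M$.

(ii) $\chi^2(p,\pi(p))\le A^2\eta^2$ for all $p\in\mathcal M$.

(iii) $|\{v\in S: h(u,v)<x\eta\}|\le\exp[x^2D]$ for all $u\in S$ and $x\ge b$.

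His Theorem 1 states that, for $p^\star\in\mathcal M$, any MLE on $S$ satisfies
$$\mathbb P\left[h(\widehat p_n,p^\star)\ge(z+1)\eta\right]<1.32\exp\left[-az^2n\eta^2/3\right]\quad\text{for }z\ge\sqrt3\,b/2. \tag{1}$$

### 2.2 About Condition (ii)

Example 4 of that paper shows why (ii) is there: a few observations falling where $\pi(p^\star)$ is very small can decide the comparison of two likelihoods. One cannot delete (ii) and keep an arbitrary net.

Weaker conditions of the same kind are available. Wong and Shen (1995) measure the approximation by a family of divergences which includes the χ² and Kullback–Leibler ones; see also Birgé and Massart (1998). Kaji (2026, Theorem 8) asks for a point $p$ of the sieve such that $\mathbb E[\log^2(p^\star/p)(X_1)\mathbb 1_{\{p^\star>4p\}}(X_1)]$ is of order $\eta^2$. None of these conditions follows from the metric structure of the model. For instance, let $\mu$ be the Lebesgue measure on $[0,1]$ and let $\mathcal M$ contain $(1-\varepsilon)p+\varepsilon g$ for some $p$, some $\varepsilon>0$ and all densities $g$. Taking $g$ uniform on shorter and shorter intervals shows that the Kullback–Leibler divergence from $\mathcal M$ to any finite set is unbounded.

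A familiar remedy is to mix each point of $S$ with an average of the others; see Compton et al. (2026, Section 2) for a recent use. With mixing weight $\eta^2$, the log-likelihood ratios inside the net are bounded by about $\log(|S|/\eta^2)$. In the usual arguments this quantity then multiplies the approximation error. Theorem 1 replaces it by a constant, and Theorem 2 by a factor of order at most $\log\log|S|$.

## 3 The MLE on a net when the reference measure has no atom

### 3.1 A robust test

We start with a version of a robust test of Birgé (2013), whose short proof we include. For densities $u,v$ and $\alpha=1/20$, set
$$\psi_{uv}=\frac{\alpha\sqrt u+(1-\alpha)\sqrt v}{(1-\alpha)\sqrt u+\alpha\sqrt v},\qquad\text{with }0/0=1 .$$
Then $1/19\le\psi_{uv}\le19$ and $\psi_{vu}=1/\psi_{uv}$.

**Lemma 1.** *For all densities $u$ and $v$, $\ \mathbb E[\psi_{uv}(X_1)]\le1-0.9\,h^2(u,v)+36\,h^2(p^\star,u)$.*

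*Proof.* Let $\xi=\sqrt v-\sqrt u$, $\zeta=\sqrt{p^\star}-\sqrt u$ and $m=\sqrt u+\alpha\xi$. We have $(\psi_{uv}-1)m=(1-2\alpha)\xi$ and $\psi_{uv}-1\le(1-2\alpha)/\alpha$. Expanding $p^\star=[m+(\zeta-\alpha\xi)]^2$ gives
$$\frac{\mathbb E[\psi_{uv}(X_1)]-1}{1-2\alpha}\le\int\left[\xi m+2\xi(\zeta-\alpha\xi)+\frac{(\zeta-\alpha\xi)^2}{\alpha}\right]d\mu=\int\left[\xi\sqrt u+\frac{\zeta^2}{\alpha}\right]d\mu .$$
The last integral equals $-h^2(u,v)+40h^2(p^\star,u)$. □

### 3.2 Deviation bounds without Condition (ii)

**Theorem 1.** *Assume that $\mu$ has no atom and that the finite set $S$ satisfies (iii) with $b\ge4$, $D\ge1/2$ and $n\eta^2\ge2D$. There is a finite set of densities $Q\supset S$, all within distance $\eta$ of $S$, with the following property. For every density $p^\star$, with $\varepsilon=h(p^\star,S)$, any MLE on $Q$ satisfies*
$$\mathbb P\left[h(\widehat p_n,p^\star)\ge\varepsilon+(z+1)\eta\right]\le3\exp\left[-z^2n\eta^2/3\right]\quad\textit{for }z\ge b\vee(60\,\varepsilon/\eta). \tag{2}$$
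*In particular, $\mathbb E[h^2(\widehat p_n,p^\star)]\le C\left[h^2(p^\star,S)+b^2\eta^2\right]$.*

*Proof.* We first build a T-estimator, in the sense of Birgé (2006), which depends on the data through finitely many counts. Let $g_{uv}$ be $\log\psi_{uv}$ rounded towards zero to a multiple of $\eta^2/10$. It takes finitely many values and $g_{vu}=-g_{uv}$. For $u\in S$ set
$$I(u)=\max\Big\{h(u,v): v\in S,\ \sum_ig_{uv}(X_i)\ge0\Big\}.$$
Let $\widetilde p$ be the first minimizer of $I$ for a fixed ordering of $S$. By antisymmetry, $h(\widetilde p,u)\le I(\widetilde p)\vee I(u)=I(u)$ for all $u\in S$.

Take $p\in S$ with $h(p^\star,p)=\varepsilon$ and let $t=z\eta$. Then $36\varepsilon^2+\eta^2/10\le t^2/100+t^2/160\le t^2/60$. Lemma 1 and Markov's inequality give
$$\mathbb P\Big[\sum_ig_{pv}(X_i)\ge0\Big]\le\exp\left[-0.9\,nh^2(p,v)+nt^2/60\right].$$
By (iii), at most $\exp[0.55\,(1.1)^knt^2]$ points $v$ satisfy $(1.1)^kt^2\le h^2(p,v)<(1.1)^{k+1}t^2$. Since $nt^2\ge16$,
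$$\mathbb P[I(p)\ge t]\le\sum_{k\ge0}\exp\left[-nt^2\left(0.35\,(1.1)^k-\tfrac1{60}\right)\right]\le e^{-nt^2/3}\sum_{k\ge0}e^{-0.56k}\le3e^{-nt^2/3}. \tag{3}$$

We now build $Q$. Let $N=|S|$, $\bar u=(w+\sum_{u\in S}u)/(N+1)$ and $\nu=\bar u\cdot\mu$. Choose $\delta>0$ so small that $\delta'=n(N+1)\delta/\eta^2$ satisfies $(n+\delta')^n-n^n<1$. The probability $\nu$ has no atom. Up to a null set, we can therefore partition $E$ into finitely many cells $B$, with $0<\nu(B)\le\delta$, on which all the $g_{uv}$ are constant.

The estimator $\widetilde p$ is a function $\widetilde p_y$ of the vector $y=(y_B)$ of cell counts. Let $Q$ consist of $S$ and of the densities
$$q_y=(1-\eta^2)\,\widetilde p_y+\eta^2\,\bar u\sum_B\frac{y_B}{n\nu(B)}\mathbb 1_B ,$$
where $y$ runs over all vectors of nonnegative integers with sum $n$. We have $h^2(q_y,\widetilde p_y)\le1-\sqrt{1-\eta^2}\le\eta^2$. Moreover,
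$$y_B\le\frac{n\nu(B)}{\eta^2\bar u(x)}\,q_y(x)\le y_B+\delta'\quad\text{for }x\in B,$$
and the points of $S$ satisfy the same inequalities with $y=0$.

Let $Y$ be the observed vector of counts. Up to a positive factor common to all points of $Q$, the likelihood of $q_y$ lies in $[K(y),K(y)+1)$, where $K(y)=\prod_By_B^{Y_B}$ and $0^0=1$. The likelihood of a point of $S$ lies in $[0,1)$. The function $K$ takes integer values. Being proportional to a multinomial likelihood, it has its unique maximum at $y=Y$. Hence $\widehat p_n=q_Y$ almost surely, and
$$h(\widehat p_n,p^\star)\le\eta+I(p)+\varepsilon .$$
Now (2) follows from (3), and the risk bound by integration. □

Under (i) we have $\varepsilon\le\eta$. Theorem 1 then gives (1) with $a=1$, up to the numerical constants in the threshold, the prefactor and the range of $z$, and without (ii). If $\mu$ has atoms, the theorem applies to the pairs $(X_i,U_i)$, where the $U_i$ are auxiliary independent uniform variables.

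The proof turns to our advantage the narrow peaks behind several classical counterexamples to the MLE (see Le Cam, 1990). Its limitations are clear: $Q$ is very large, it depends on $n$, and the MLE on $Q$ reproduces an estimator built from tests. The next construction has none of these features and needs no randomization.

## 4 The MLE on a small net for an arbitrary sample space

### 4.1 Building the net

We replace (iii) by a condition of polynomial growth.

**Assumption 1.** *The set $S$ is finite and, for some $D\ge D_0$ and $d=D/\log D$,*
$$|\{v\in S:h(u,v)\le x\eta\}|\le e^Dx^d\quad\textit{for all }u\in S\textit{ and }x\ge1 .$$

Here $D_0$ is a universal constant, large enough for the finitely many inequalities below which hold for all large $D$. Since the bound increases with $D$, the restriction $D\ge D_0$ only affects constants.

The idea is as follows. On a convex model one compares the MLE $q$ with $(q+p)/2$, which is closer to $p$ and nowhere smaller than $q/2$; see van de Geer (2000). No observation can then count much against the competitor. The convex hull of $S$ is too large for us, so we look for a small family in which such a move is possible on average. Each member is built from a point of $S$ and from about $\log D$ earlier positions of this point, one for each dyadic age. Dyadic lifetimes of this sort are familiar in online learning (Hazan and Seshadhri, 2009).

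**Local envelopes.** Set $r=D^2\eta$, $\gamma=d+3$ and, for $u,v\in S$,
$$\omega(u,v)=\left(1+\frac{h(u,v)}{\gamma r}\right)^{-\gamma},\qquad G_u=\eta^2w+\sum_{v\in S}\omega(u,v)\,v .$$
The triangle inequality gives $\omega(u',v)\ge\omega(u',u)\,\omega(u,v)$. Thus
$$G_u\le G_{u'}/\omega(u,u')\qquad\text{and}\qquad\omega(u,v)\ge e^{-h(u,v)/r}. \tag{4}$$

**The schedule.** Let $M_s=2^s\lceil5\log D\rceil$ and let $L$ be the smallest integer such that $M_{L+1}\ge6D$. Then $M_1\ge112$, $M_L<6D$ and $1\le L\le2\log D$. For $T\in\mathbb Z/M_L\mathbb Z$ and $1\le s\le L$, define $\tau_s(T)\in\{0,\dots,M_s-1\}$ by
$$T+\tau_s(T)\equiv M_s/2\pmod{M_s}.$$
We say that level $s$ *expires* at $T$ if $\tau_s(T)=0$. Set $t_0=\beta_0=0$ and
$$t_s(T)=6\,[2M_s-\tau_s(T)],\qquad\beta_s(T)=14\max\{M_s,\,2M_s-4\tau_s(T)\}.$$
Then $0\le t_s\le12M_s$ and $14M_s\le\beta_s\le28M_s$ for $s\ge1$. If $s$ does not expire at $T$,
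$$t_s(T+1)=t_s(T)+6,\qquad\beta_s(T+1)\le\beta_s(T)+56. \tag{5}$$
If $s$ expires at $T$,
$$t_s(T+1)\ge t_{s-1}(T)+6,\qquad\beta_s(T)=28M_s,\qquad\beta_{s+1}(T)=28M_s\ \text{ when }s<L. \tag{6}$$
Indeed, in this case $t_s(T+1)=6M_s+6$. Moreover $T+\tau_{s+1}(T)$ is a multiple of $M_s$, so that $\tau_{s+1}(T)\ge M_s/2=M_{s+1}/4$.

**States.** A *state* is a list $\sigma=(T,u_0,\dots,u_L)$ with $u_s\in S$ and $h(u_s,u_0)\le r\,t_s(T)$ for all $s$. We call $u_0$ its *centre*, and say that $\sigma$ is *constant* if all the $u_s$ are equal. With $\log0=-\infty$, define on $E$
$$U_s=\min_{s\le k\le L}\,[\log u_k+t_k(T)],\qquad V_s=U_s-\beta_s(T)\qquad(0\le s\le L),$$
$$V_{L+1}=\log G_{u_0}-2M_{L+1},\qquad f_\sigma=\exp\Big[\max_{0\le s\le L+1}V_s\Big].$$
The function $f_\sigma$ is positive and finite. We also need
$$W_\sigma=\sum_{s=1}^Le^{-M_s}u_s+e^{-M_{L+1}}G_{u_0}.$$
Observe that $V_0\le\log u_0$, that $V_s\le\log u_s-2M_s$ for $1\le s\le L$, and that $u_s\le e^{t_s(T)}G_{u_0}$ by (4). Therefore
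$$e^{V_s+M_s}\le W_\sigma\ \ (1\le s\le L+1),\qquad f_\sigma\le u_0\vee W_\sigma,\qquad f_\sigma\le e^{12M_L}G_{u_0}. \tag{7}$$

**The net.** Let $\kappa=(r^2\wedge1)/8$. A state is *admissible* if $\int f_\sigma\,d\mu\ge1-\kappa$. Put $c_\sigma=\int f_\sigma\,d\mu$ if $\sigma$ is admissible and $c_\sigma=1+\eta^2$ otherwise. Finally let
$$q_\sigma=f_\sigma/c_\sigma,\qquad Q=\{q_\sigma:\sigma\text{ admissible}\}.$$
The other states only serve in the proof. For them $\int q_\sigma\,d\mu<1$. For functions $q\ge0$ with $\int q\,d\mu\le1$ we keep the notation $h^2(p,q)=1-\int\sqrt{pq}\,d\mu$, and note that $\int(\sqrt p-\sqrt q)^2d\mu\le2h^2(p,q)$.

The next two propositions are proved in Section 5. The first describes the geometry of $Q$.

**Proposition 1.** *Under Assumption 1, the following hold.*

*(a) For each $u\in S$, $\ \sum_v\omega(u,v)\,[1+h^2(u,v)/\eta^2]\le e^{5D}$, and at most $e^{6DL}$ states have centre $u$.*

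*(b) Every state satisfies $\int(u_0\vee f_\sigma)\,d\mu\le1+\eta^2$, hence $7/8\le c_\sigma\le1+\eta^2$. If $p$ is a density with $h(p,u_0)\le r$, then $\int_{\{p\le W_\sigma\}}p\,d\mu\le\eta^2$.*

*(c) A constant state is admissible and satisfies $f_\sigma\ge u_0$ and $h(q_\sigma,u_0)\le\eta$. An admissible state satisfies $h(q_\sigma,u_0)\le r/2$. For every state and every density $p$, $\ h(p,u_0)\le h(p,q_\sigma)+r/2$.*

Thus, if $S$ is an $\eta$-net for $\mathcal M$, then $Q$ is a $2\eta$-net for $\mathcal M$ and $|Q|\le|S|\,e^{12D\log D}$. For $x\ge1$, a ball of $Q$ with radius $x\eta$ has at most $e^{CD\log D}x^d$ points.

The second proposition is our substitute for convexity.

**Proposition 2.** *Let $\sigma$ be a state and let $p\in S$ satisfy $h(p,u_0)\le r$. There are states $\sigma_1,\dots,\sigma_{L+1}$ and a probability vector $(\pi_j)$ such that $\Delta=\sum_j\pi_j\log(f_{\sigma_j}/f_\sigma)$ satisfies, everywhere on $E$,*
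$$\Delta\ge-C\log D\qquad\textit{and}\qquad\Delta\ge\min\{\log(p/f_\sigma),6\}-56\,\mathbb 1_{\{p\le W_\sigma\}} .$$

### 4.2 Deviation bounds for the MLE on the new net

For any two densities $v$ and $p$, we have $v\le4(\sqrt v-\sqrt p)^2$ on $\{v>4p\}$. Hence
$$\int_{\{v>4p\}}v\,d\mu\le8h^2(v,p). \tag{8}$$
The observations falling in $\{p^\star>4p\}$, the set which also appears in Kaji (2026), will simply be counted. The others are handled by the next lemma, proved in Section 5. It combines the truncation of Wong and Shen (1995) with the Cauchy–Schwarz argument of Birgé (2018, Proposition 1).

**Lemma 2.** *Let $p$ be a density with $h(p^\star,p)\le\eta$, let $O=\{p^\star>4p\}$, and let $q>0$ satisfy $\int q\,d\mu\le1$. Set $\ell_q=\min\{\log(p/q),5\}$ on $\{p>0\}\setminus O$ and $\ell_q=0$ elsewhere. Then, for all $x>0$,*
$$\mathbb P\Big[\sum_i\ell_q(X_i)\le nh^2(p,q)-108\,n\eta^2-2x\Big]\le e^{-x}.$$

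**Theorem 2.** *Let Assumption 1 hold and let $Q$ be the set built in Section 4.1. Suppose that $n\eta^2\ge D$ and that $p^\star$ is any density with $h(p^\star,S)\le\eta$. For each $z\ge1$, with probability at least $1-3\exp[-z^2n\eta^2]$, every MLE on $Q$ satisfies*
$$h^2(\widehat p_n,p^\star)\le\begin{cases}Cz^2\eta^2\log D&\textit{if }z\le D,\\ Cz^2\eta^2D&\textit{if }z>D.\end{cases} \tag{9}$$
*Moreover, $\mathbb E[h^2(\widehat p_n,p^\star)]\le C\eta^2\log D$.*

*Proof.* Fix $p\in S$ with $h(p^\star,p)\le\eta$. It is enough to bound $h(\widehat p_n,p)$. Let $O$ and $\ell_q$ be as in Lemma 2, let $A_\sigma=\{p\le W_\sigma\}\setminus O$, and write $N_n(F)$ for the number of observations in $F$. Almost surely, $p(X_i)>0$ whenever $X_i\notin O$.

By (8), $P^\star(O)\le8\eta^2$. By Proposition 1(b), $P^\star(A_\sigma)\le4\eta^2$ if $h(p,u_0)\le r$. Markov's inequality gives
$$\mathbb P\left[\lambda N_n(F)\ge ne^\lambda P^\star(F)+x\right]\le e^{-x}\quad\text{for }\lambda,x>0 .$$
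For $u\in S$ set
$$x_u=z^2n\eta^2+5D+\frac{h(p,u)}r,\qquad\lambda_u=1+\log\left(1+\frac{h(p,u)}{\gamma r}\right).$$
By (4) and Proposition 1(a), $\sum_ue^{-x_u}\le\exp[-z^2n\eta^2]$. Three union bounds show that, with probability at least $1-3\exp[-z^2n\eta^2]$,
$$nh^2(p,q_\sigma)\le\sum_i\ell_{q_\sigma}(X_i)+108\,n\eta^2+2x_{u_0}+12DL\quad\text{for all states }\sigma, \tag{10}$$
$$\lambda_uN_n(O)\le8n\eta^2e^{\lambda_u}+x_u\quad\text{for all }u\in S, \tag{11}$$
$$N_n(A_\sigma)\le4e\,n\eta^2+x_{u_0}+6DL\quad\text{for all }\sigma\text{ with }h(p,u_0)\le r. \tag{12}$$
We work on this event.

*Step 1: a rough bound.* Let $\sigma^\circ$ be a constant state with centre $p$. Let $\sigma$ be any state such that $q=q_\sigma$ has a likelihood at least as large as that of $q_{\sigma^\circ}$. Then
$$\sum_i\log(f_{\sigma^\circ}/q)(X_i)\le n\log c_{\sigma^\circ}\le n\eta^2 .$$
Outside $O$ we use $f_{\sigma^\circ}\ge p$. On $O$ we use $f_{\sigma^\circ}\ge e^{-4M_L}G_p$, which gives with (4) and (7)
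$$\log(q/f_{\sigma^\circ})\le1+16M_L+\gamma(\lambda_{u_0}-1)\le100D\lambda_{u_0}.$$
Hence $\sum_i\ell_q(X_i)\le n\eta^2+100D\lambda_{u_0}N_n(O)$. We insert this and (11) into (10). Since $L\le D\le n\eta^2$, we get
$$h^2(p,q)\le CD\eta^2\left[z^2+h(p,u_0)/r\right].$$
By Proposition 1(c), the right-hand side is at most $CDz^2\eta^2+C\eta\,h(p,q)$. Therefore
$$h^2(p,q_\sigma)\le CDz^2\eta^2. \tag{13}$$
As $q_{\sigma^\circ}\in Q$, this applies to every MLE on $Q$ and proves the second case of (9).

*Step 2: the refined bound.* Let $z\le D$, and let $\sigma$ maximize the likelihood of $q=q_\sigma$ over *all* states, admissible or not. By (13), $h(p,q)\le CD^{3/2}\eta\le r/2$. Proposition 1(c) then gives $h(p,u_0)\le r$, so that Proposition 2 applies. By maximality,
$$\sum_i\left[\Delta(X_i)+\log c_\sigma\right]=\sum_j\pi_j\sum_i\log(f_{\sigma_j}/q)(X_i)\le n\sum_j\pi_j\log c_{\sigma_j}\le n\eta^2 .$$
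Since $\log c_\sigma\ge-1$, the $i$-th term on the left is at least $-C\log D$ if $X_i\in O$. It is at least $\ell_q(X_i)-56\,\mathbb 1_{A_\sigma}(X_i)$ otherwise. Thus
$$\sum_i\ell_q(X_i)\le n\eta^2+56\,N_n(A_\sigma)+C\,N_n(O)\log D .$$
Now use (10), (12) and (11) with $u=p$. Since $x_p\le x_{u_0}\le7z^2n\eta^2$ and $DL\le2n\eta^2\log D$, there is a universal $C_1$ such that
$$h^2(p,q_\sigma)\le C_1z^2\eta^2\log D. \tag{14}$$

*Step 3: the maximizers are admissible.* If the right-hand side of (14) exceeds $1/16$, the first case of (9) follows from $h\le1$. Otherwise it is at most $\kappa/2$, because $C_1D^2\eta^2\log D\le r^2/16$. A state which is not admissible has $\int q_\sigma\,d\mu<1-\kappa$, hence by the Cauchy–Schwarz inequality
$$h^2(p,q_\sigma)>1-\sqrt{1-\kappa}\ge\kappa/2 .$$
So the maximum over all states is attained in $Q$. Every MLE on $Q$ attains it and satisfies (14). This proves (9).

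Finally, (13) holds for all $z\ge1$ and gives $\mathbb E[h^4(\widehat p_n,p^\star)]\le CD^2\eta^4$. For $z=1$ the exceptional event has probability at most $3e^{-D}$. By the Cauchy–Schwarz inequality it contributes at most $CDe^{-D/2}\eta^2$ to the risk. □

For bounded $D$, (9) has the same form as (1) for all $z$, and nothing is lost in the rate. For large $D$, Theorem 2 falls short of Theorem 1 in that it needs polynomial growth, loses a factor $\log D$ in the risk, and has a weaker tail beyond $z=D$. We do not know whether these losses are necessary for nets of this size.

### 4.3 Some models which satisfy Assumption 1

**Example 1** (Global entropy). Any finite set $S$ satisfies Assumption 1 with $D=D_0\vee\log|S|$. Suppose that $\mathcal M$ has $\eta$-nets with $\log|S|\le\eta^{-k}$ for all small $\eta$, and take $\eta$ of order $n^{-1/(2+k)}$. Theorem 1 gives a risk of order $n^{-2/(2+k)}$ when $\mu$ has no atom. Theorem 2 gives $n^{-2/(2+k)}\log n$ on any space. No brackets, envelopes or lower bounds on the densities are needed.

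**Example 2** (Finite metric dimension). Suppose that, for all $t>0$, each ball of $(\mathcal M,h)$ with radius $2t$ is covered by $e^k$ balls with radius $t$, where $k\ge2$. A maximal $\eta$-separated subset $S$ of $\mathcal M$ is an $\eta$-net, with at most $e^{2k}x^{k/\log2}$ points in a ball of radius $x\eta$. Assumption 1 holds with $D=Ck\log k$. For $n\ge D$ and $\eta^2=D/n$, Theorem 2 gives
$$\sup_{p^\star\in\mathcal M}\mathbb E\left[h^2(\widehat p_n,p^\star)\right]\le\frac{Ck\log^2k}{n}.$$
So every model of finite metric dimension admits a discretized MLE with risk of order $1/n$.

**Example 3** (Translation of an unbounded density). Let $\mu$ be the Lebesgue measure, $1/2\le\alpha<1$ and
$$p_\theta(x)=(1-\alpha)(x-\theta)^{-\alpha}\,\mathbb 1_{(0,1]}(x-\theta),\qquad\theta\in[0,1].$$
The likelihood is unbounded, as in Example 3 of Birgé (2018), and no finite set satisfies (ii). Indeed, let $q$ be any density. For almost every $\theta$ there is a $K$ with $\int_\theta^{\theta+t}q\,d\mu\le Kt$ for all small $t$. By the Cauchy–Schwarz inequality,
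$$\int_{\theta+t/2}^{\theta+t}\frac{p_\theta^2}{q}\,d\mu\ge\frac{(1-2^{\alpha-1})^2}{K}\,t^{1-2\alpha}.$$
Summing over dyadic $t$ shows that $\chi^2(p_\theta,q)=+\infty$.

On the other hand, for $\theta<\theta'$ we have $p_\theta>p_{\theta'}$ only on $(\theta,\theta']$, where $p_{\theta'}=0$. Since $h^2$ is bounded by the total variation distance,
$$\tfrac12|\theta-\theta'|^{1-\alpha}\le h^2(p_\theta,p_{\theta'})\le|\theta-\theta'|^{1-\alpha}.$$
A grid of step $(\eta/2)^{2/(1-\alpha)}$ is therefore an $\eta/2$-net which satisfies Assumption 1 with $D$ depending only on $\alpha$. With $n\ge D$ and $\eta^2=D/n$, Theorem 2 bounds the risk by $C(\alpha)/n$. The bound holds for every $p^\star$ within distance $n^{-1/2}$ of the model.

## 5 Additional proofs

**Proof of Proposition 1.** (a) Let $y_j=2^{j+1}\gamma D^2$. The points $v$ with $2^j\le1+h(u,v)/(\gamma r)<2^{j+1}$ lie within $y_j\eta$ of $u$. There are at most $e^Dy_j^d$ of them, and each contributes at most $2^{1-j\gamma}y_j^2$ to the sum. Since $\gamma=d+3$, $2\gamma\le D$ and $D^d=e^D$, the sum is at most
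$$4e^D(2\gamma D^2)^{d+2}\le4D^6e^{4D}\le e^{5D}.$$
In any state, $h(u_s,u_0)+r\le(72D+1)r\le D^4\eta$. Given $u_0$, each $u_s$ thus has at most $e^DD^{4d}=e^{5D}$ possible values. The number of states with centre $u_0$ is at most $M_Le^{5DL}\le e^{6DL}$.

(b) Let $h(p,u_0)\le r$. Write $W_\sigma=\sum_k\alpha_kv_k$, where $\alpha_k\ge0$ and each $v_k$ is $w$ or a point of $S$. We have $e^{-M_s}\le D^{-10}$ and $h(u_s,p)\le D^4\eta$ for $1\le s\le L$. We also have $e^{-M_{L+1}}\le e^{-6D}$ and $h^2(v,p)\le2r^2[1+h^2(u_0,v)/\eta^2]$. By (a),
$$\sum_k\alpha_k\le LD^{-10}+e^{-6D}(1+e^{5D})\le\frac18,$$
$$\sum_k\alpha_kh^2(v_k,p)\le\eta^2\left[LD^{-2}+e^{-6D}(1+2D^4e^{5D})\right]\le\frac{\eta^2}{16}.$$
The first inequality gives $(W_\sigma-p/2)_+\le\sum_k\alpha_k(v_k-4p)_+$. The second one and (8) then give
$$\int(W_\sigma-p/2)_+\,d\mu\le\eta^2/2 .$$
On $\{p\le W_\sigma\}$ we have $p\le2(W_\sigma-p/2)$, which proves the last claim of (b). Taking $p=u_0$ and using (7) proves the first.

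(c) Any density $q\ge u_0/(1+\eta^2)$ satisfies $h(q,u_0)\le\eta$. For a constant state $V_0=\log u_0$, so $f_\sigma\ge u_0$ and the first claim follows from (b).

If $\sigma$ is admissible, (b) gives
$$\|f_\sigma-u_0\|_1=2\int(f_\sigma-u_0)_+\,d\mu+1-c_\sigma\le2\eta^2+\kappa\le r^2/4 .$$
Since $\|q_\sigma-f_\sigma\|_1=|1-c_\sigma|\le\|f_\sigma-u_0\|_1$, we get $h^2(q_\sigma,u_0)\le\frac12\|q_\sigma-u_0\|_1\le r^2/4$. The triangle inequality then gives the last claim for admissible states.

If $\sigma$ is not admissible, let $q^+$ be the density proportional to $u_0\vee f_\sigma$. By (b), $q^+\ge q_\sigma$ and $q^+\ge u_0/(1+\eta^2)$. Hence $h(p,u_0)\le h(p,q^+)+\eta\le h(p,q_\sigma)+r/2$. □

**Proof of Proposition 2.** For $1\le k\le L$, let $u'_k=u_{k-1}$ if level $k$ expires at $T$, and $u'_k=u_k$ otherwise. For $1\le j\le L+1$ set
$$\sigma_j=(T+1,\underbrace{p,\dots,p}_{j\text{ times}},u'_j,\dots,u'_L).$$
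By (5), (6) and $h(p,u_0)\le r$, we have $h(u'_k,p)\le r\,t_k(T+1)$. So each $\sigma_j$ is a state. Let $\pi_j=56/M_j$ for $j\ge2$ and $\pi_1=1-\sum_{j\ge2}\pi_j$. Since $M_1\ge112$, we have $\pi_1\ge1/2$, and
$$\pi_jM_j\ge56\ \text{ for all }j,\qquad\sum_j\pi_jM_j\le M_1+56L\le C\log D. \tag{15}$$

Fix a point of $E$, at which all functions are now evaluated. Write
$$\varphi=\log f_\sigma,\qquad y=\log p-\varphi,\qquad\Delta_j=\log f_{\sigma_j}-\varphi,$$
$$U'_j=\min_{j\le k\le L}\,[\log u'_k+t_k(T+1)],\qquad U'_{L+1}=+\infty .$$
Let $s$ be the *largest* index in $\{0,\dots,L+1\}$ such that $V_s=\varphi$.

We first check that $s$ is not an expiring level. If $k<L$ expires, then $U_k\le U_{k+1}$ and (6) give $V_k\le V_{k+1}$. If $L$ expires, then $u_L\le e^{t_L(T)}G_{u_0}$ gives
$$V_L\le\log G_{u_0}+2t_L(T)-28M_L\le\log G_{u_0}-4M_L=V_{L+1}.$$
In both cases the expiring level cannot be the largest maximizer.

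It follows that, when $s\le L$,
$$U'_j\ge U_s+6=\varphi+\beta_s(T)+6\quad\text{for all }j\ge s\vee1. \tag{16}$$
Indeed, let $j\le k\le L$. If $k$ does not expire, (5) gives $\log u'_k+t_k(T+1)=\log u_k+t_k(T)+6\ge U_s+6$. If $k$ expires, then $k\ne s$, so that $k-1\ge s$. Now (6) gives $\log u'_k+t_k(T+1)\ge\log u_{k-1}+t_{k-1}(T)+6\ge U_s+6$.

We obtain three lower bounds for $\Delta_j$, each by keeping one term of the maximum which defines $f_{\sigma_j}$.

1. *If $j<s$, then $\Delta_j\ge-50$.* For $s\le L$, the term of index $s$ is $U'_s-\beta_s(T+1)$, and we use (16) and (5). For $s=L+1$, we use $G_p\ge G_{u_0}/e$, which follows from (4).

2. *If $j\ge s$, then $\Delta_j\ge-28M_j$.* For $j\le L$, the term of index $j$ is $U'_j-\beta_j(T+1)\ge\varphi-28M_j$ by (16). For $j=L+1$, it is $\log G_p-2M_{L+1}\ge\varphi-1-12M_L-2M_{L+1}$ by (4) and (7).

3. *If $j\ge s$, then $\Delta_j\ge y\wedge6$ when $s=0$, and $\Delta_j\ge y\wedge M_s$ when $s\ge1$.* The term of index $0$ is $(\log p)\wedge U'_j$. We use (16) if $s\le L$, and $U'_{L+1}=+\infty$ if $s=L+1$.

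The first two bounds and (15) give $\Delta\ge-28\sum_j\pi_jM_j\ge-C\log D$.

For the other inequality there are three cases. If $s=0$, the third bound gives $\Delta\ge y\wedge6$. If $s\ge1$ and $y\ge M_s$, the first and third bounds give $\Delta\ge-50+\pi_sM_s\ge6$. If $s\ge1$ and $y<M_s$, then $p<e^{V_s+M_s}\le W_\sigma$ by (7), and the same two bounds give $\Delta\ge y\wedge(-50)\ge(y\wedge6)-56$. □

**Proof of Lemma 2.** Write $h=h(p,q)$ and $\theta=e^{-5/2}$. On $\{p>0\}$ set $g=\sqrt{q/p}\vee\theta$. With integrals restricted to this set,
$$\mathbb E\left[e^{-\ell_q(X_1)/2}\right]-1=\int(g-1)\,p\,d\mu+\int(g-1)(p^\star\mathbb 1_{O^c}-p)\,d\mu .$$
The first integral is at most
$$-h^2+\theta\int_{\{\sqrt q<\theta\sqrt p\}}p\,d\mu\le-h^2+\frac{2\theta}{(1-\theta)^2}h^2\le-\frac23h^2 .$$
For the second, note that $(g-1)^2p\le(\sqrt q-\sqrt p)^2$. Moreover,
$$\frac{(p^\star\mathbb 1_{O^c}-p)^2}{p}\le9\left(\sqrt{p^\star}-\sqrt p\right)^2,$$
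because $\sqrt{p^\star}+\sqrt p\le3\sqrt p$ on $O^c$ and $p\le(\sqrt{p^\star}-\sqrt p)^2$ on $O$. By the Cauchy–Schwarz inequality, the second integral is at most $6h\eta\le h^2/6+54\eta^2$. Therefore
$$\mathbb E\Big[\exp\Big(-\frac12\sum_i\ell_q(X_i)\Big)\Big]\le\exp\left[-nh^2/2+54\,n\eta^2\right],$$
and Markov's inequality concludes the proof. □
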